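# On Constant-Factor Quickest Intervention of Mutated Diffusion Processes Through Threshold Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quickest intervention problem of Zhang, Wei, Wang and Ying. An agent raises an intervention level to contain a process that mutates at an unknown time, and the intervention changes the observations that would reveal the mutation. We assume a geometric mutation time and horizon, known positive distributions on a finite alphabet, and that stricter levels cost more before the mutation and less overall after it. We prove that an explicit threshold policy, computed without dynamic programming over beliefs, has at most 100 times the optimal regret on every such instance. The distributions need not be close or ordered. In contrast, the policy derived from local approximation can lose an unbounded factor. Let $\kappa$ be the ratio of the largest to the smallest positive intervention cost. If levels can be skipped but not lowered, allowing only $k$ escalations from a chosen baseline loses a worst-case factor $\Theta((\log\kappa/\log\log\kappa)^{1/k})$ for each fixed $k\ge1$, and $\Theta(\log\log\kappa)$ escalations are necessary and sufficient for a constant factor. If levels can also be lowered, the best policy that is non-decreasing in the belief can lose an unbounded factor, even under likelihood ratio ordering. Under that ordering, one downward step in the policy restores a constant factor.

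## I. Introduction

A response to a new virus variant, a manipulated news story or a misbehaving device usually has to begin before the threat is confirmed. An early response limits the damage, but it may be expensive and hard to withdraw. It may also suppress the symptoms that would confirm the threat. This paper asks *whether a simple threshold rule can always manage this trade-off, and how many escalations it needs.*

Zhang, Wei, Wang and Ying [1] formulated this as the quickest intervention problem, a partially observed Markov decision process (POMDP) with a hidden change-point. In a "local intervention" regime, where all observation distributions are close, they approximated the Bellman equation and proved a threshold structure for the approximation. Their low-complexity policy did well in simulations, also outside that regime, but they proved no bound on its loss in the original problem. We know of no earlier multiplicative guarantee for threshold policies in this model.

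With one intervention level, the problem is a form of Bayesian quickest change detection (QCD), for which Shiryaev [2] proved that a threshold is optimal. Asymptotic theories exist for QCD [3], [4] and for QCD with observation control [5], [6]. They fix the distributions and let a false alarm rate vanish, and they involve one irreversible decision. Switching once between two controllers after a change is studied in [7]. Irreversible controls that increase the learning rate are analyzed in Brownian models in [8], [9]. General threshold results for POMDPs require ordering and submodularity conditions [10]. Here there are many irreversible decisions, and each changes the information available for the later ones in an arbitrary way.

Our contributions are as follows. All of them concern the model of Section III under the cost ordering in Assumption 1.

**(1) A Universal Guarantee:** We construct a threshold policy whose regret is at most 100 times the optimum, under the incremental constraint of [1] or under irreversibility alone (Theorem 1). The factor does not depend on the distributions, the costs, the number of levels, the mutation rate or the horizon. The local policy of [1] has no such guarantee (Theorem 3).

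**(2) The Value of Gradual Intervention:** For irreversible policies and fixed $k\ge1$, we determine the order of the worst-case loss from allowing only $k$ escalations (Corollary 1). In particular, the best detect-then-intervene policy with a freely chosen baseline loses a worst-case factor $\Theta(\log\kappa/\log\log\kappa)$.

**(3) Reversible Interventions:** If levels may be lowered, we obtain a factor 240 (Theorem 2). No constant factor is possible for policies that are non-decreasing in the belief (Theorem 5). Under likelihood ratio ordering, a policy with at most one downward step achieves a factor 350.

The main tool is a non-asymptotic bound on the information that any low-regret policy must collect before it can afford each level (Lemma 2). Several ingredients come from earlier work. Hellinger divergences whose order depends on the target error characterize fixed-sample binary testing up to constants [11], [12]. Our change of measure is related to the window argument of Lai [3], and sums of one-step Hellinger divergences appear in [13]. We also use linear relaxations of adaptive policies [14], dual ascent [15] and doubling [16].

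## II. Motivating Examples

### A. Tiered Pandemic Restrictions

A health authority wants to publish in advance a short list of restrictions and the evidence that triggers each. Restrictions reduce severe cases, so they also slow the identification of a variant. Theorem 1 and Corollary 1 bound what such a list loses against an arbitrary adaptive plan, and say how long it must be.

### B. Rate Limiting in Communication Networks

A provider can apply a cheap rate limit that makes a malicious user nearly harmless, but also nearly invisible. Before an expensive disconnection, it may pay to lift the limit and watch the user. Theorem 5 shows that this option can be worth an arbitrarily large factor.

## III. Model

### A. Sequential Diffusion and Intervention Model

We use the model of [1]. Fix $\lambda,\rho\in(0,1)$. The change-point $\tau$ and the horizon $T$ are independent, with $\Pr(\tau>t)=(1-\lambda)^t$ and $\Pr(T>t)=\rho^t$ for integers $t\ge0$.

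In slot $t\ge0$ the agent picks a level $a_t\in\{0,\dots,A\}$, where $A\ge1$. The next observation $z_{t+1}\in\{1,\dots,Z\}$ has distribution $\alpha$ if $t+1<\tau$, and $\beta_{a_t}$ otherwise. These distributions are known and strictly positive, and $\beta_A=\alpha$.

The level $a_t$ is measurable with respect to the $\sigma$-algebra $\mathcal F_t$ generated by $z_1,\dots,z_t$ and the agent's private randomness. We define a policy for all $t$, as if the process never ended. With intervention costs $c_i^a$ and propagation costs $c_p^z$, a policy $\mu$ has expected total cost
$$C^\mu=\sum_{t\ge0}\rho^t\,\mathrm E\big[c_i^{a_t}+\rho\,c_p^{z_{t+1}}\big].$$

Put $a_{-1}=0$. We consider three classes of policies.

- **Incremental:** $a_{t-1}\le a_t\le a_{t-1}+1$. This is the constraint in Problem 1 of [1].
- **Irreversible:** $a_t\ge a_{t-1}$.
- **Reversible:** no constraint.

An *escalation* is a slot $t\ge1$ with $a_t>a_{t-1}$. The choice of the baseline $a_0$ is not counted.

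### B. Notation and Assumptions

Let $\gamma=\rho(1-\lambda)$ and $q=1-\gamma$, and define
$$h_a=\sum_z(\beta_a(z)-\alpha(z))c_p^z,\qquad F_a=\frac{1-\lambda}{\lambda}c_i^a,\qquad \Delta_a=c_i^a+\rho h_a-c_i^A .$$
Thus $\Delta_a$ is the excess cost per slot of level $a$ after the mutation.

**Assumption 1.** $0=c_i^0<c_i^1\le\dots\le c_i^A$ and $\Delta_0\ge\dots\ge\Delta_{A-1}>\Delta_A=0$.

The second chain is the "stricter is better" condition of [1], with a factor $\rho$ because the propagation cost arrives one slot later. Assumption 1 is in force throughout, and we write $\kappa=c_i^A/c_i^1$.

**Definition 1 (MLR Ordering).** An instance has monotone likelihood ratio (MLR) ordering if $\beta_a(z)/\beta_{a+1}(z)$ is non-decreasing in $z$ for every $a<A$.

We assume MLR ordering only where we say so.

### C. Problem Formulation

An oracle that knows $\tau$ uses level $0$ while $t+1<\tau$ and level $A$ afterwards. Let $C^o$ be its cost.

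**Problem 1.** Within a given class, minimize the normalized regret $\mathrm{Reg}(\mu)=\frac q\lambda(C^\mu-C^o)$.

We denote the infimum by $\mathrm{OPT}$, with a subscript inc, irr or rev when needed. The oracle of [1] also knows $T$, and the regret there equals $\frac\lambda q(\mathrm{Reg}(\mu)+c_i^A)$. Our approximation factors therefore hold for that regret too.

## IV. An Information Approach to Quickest Intervention

### A. The Regret Seen from the Change-Point

Let $\mathbb E_n$ be expectation given $\tau=n+1$, and let $\mathbb E_\infty$ be expectation with no change. The two laws agree on $\mathcal F_n$. Let $\mathbb P$ and $\mathbb E$ refer to the experiment that draws $\nu=n\ge0$ with probability $q\gamma^n$ and sets $\tau=\nu+1$. For a process $g_t$, write
$$\langle g_t\rangle=\sum_{t\ge\nu}\rho^{t-\nu}g_t .$$
Conditioning on $\tau$ gives
$$C^\mu-C^o=\sum_{t}\rho^t(1-\lambda)^{t+1}\mathbb E_\infty c_i^{a_t}+\sum_n\lambda(1-\lambda)^n\sum_{t\ge n}\rho^t\,\mathbb E_n\Delta_{a_t},$$
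and hence
$$\mathrm{Reg}(\mu)=\mathbb E\big[F_{a_\nu}+\langle\Delta_{a_t}\rangle\big].\tag{1}$$
We call the two terms the *false alarm cost* and the *delay cost*.

Define
$$L_{t+1}=\frac{\beta_{a_t}(z_{t+1})}{(1-\lambda)\alpha(z_{t+1})},\qquad \Lambda_{n,t}=\prod_{u=n+1}^tL_u,\qquad S_t=\sum_{n=0}^t\Lambda_{n,t}.$$
Then $S_0=1$ and $S_{t+1}=1+L_{t+1}S_t$. By Bayes' rule, the belief $\pi_t=\Pr(\tau\le t\mid\mathcal F_t)$ in the original model satisfies $S_t=1+\pi_t/(\lambda(1-\pi_t))$. A threshold on $S_t$ is therefore a threshold on the belief.

For $n\le t$ and $\mathcal F_t$-measurable $g\ge0$, a change of measure gives
$$\gamma^n\rho^{t-n}\mathbb E_n[g]=\gamma^t\,\mathbb E_\infty[\Lambda_{n,t}\,g].\tag{2}$$
Summing over $n$ and $t$, every non-negative adapted process satisfies
$$\mathbb E\langle g_t\rangle=\sum_tq\gamma^t\,\mathbb E_\infty[S_tg_t]=\mathbb E[S_\nu g_\nu].\tag{3}$$
Identities of this type are standard for the Shiryaev–Roberts statistic [17].

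### B. Information Rates

**Definition 2.** The information rate of level $b$ at order $s\in[0,1]$ is
$$r_b(s)=1-\rho(1-\lambda)^s\sum_z\alpha(z)^s\beta_b(z)^{1-s}.$$

For $t\ge n$ we have
$$\rho\,\mathbb E_n[L_{t+1}^{-s}\mid\mathcal F_t]=1-r_{a_t}(s).\tag{4}$$
The function $r_b$ is concave, with $r_b(0)=1-\rho$ and $r_b(1)=q$. Hence $r_b(s)/s$ is non-increasing and $r_b(s)\ge qs$.

**Lemma 1.** For every policy, all $B,K>0$ and all $s\in(0,1)$:

(a) $\mathbb P(\max_{t\le\nu}S_t\ge B)\le 1/(qB)$.

(b) $\mathbb E\langle 1_{\{S_t<K\}}\rangle\le 2K+1$.

(c) $\mathbb E\langle 1_{\{S_t\ge K\}}(K/S_t)^s\,r_{a_t}(s)\rangle\le1$.

All proofs are in the appendix.

### C. A Lower Bound for All Policies

Given a regret budget $R>0$, define
$$\omega_b=q+\frac{\Delta_b}{4R},\qquad \xi_t=\Lambda_{\nu,t}^{-1}\exp\Big(-\sum_{u=\nu}^{t-1}\omega_{a_u}\Big)\quad(t\ge\nu).$$
The process $\xi_t$ starts at $1$ and becomes small as evidence, time or delay cost accumulates. A *post-change stopping time* is a random time that, on each event $\{\nu=n\}$, equals a stopping time that is at least $n$. Terms indexed by an infinite stopping time are zero.

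**Lemma 2.** Let $\mu$ be any policy with $\mathrm{Reg}(\mu)\le R$. Let $g_t\ge0$ be adapted, with $\mathbb E g_\nu\le\mathbb EF_{a_\nu}$. Then there is a level $a$ with $\mathbb P(a_\nu=a)>0$ such that $\bar{\mathbb E}=\mathbb E[\,\cdot\mid a_\nu=a]$ satisfies
$$F_a+\omega_a\bar{\mathbb E}\langle1_{\{t>\nu\}}\xi_tg_t\rangle+2\bar{\mathbb E}\langle\Delta_{a_t}\rangle\le2R.\tag{5}$$
Moreover, for every post-change stopping time $\sigma$ and every $s\in(0,1)$,
$$2\bar{\mathbb E}\langle1_{\{t<\sigma\}}r_{a_t}(s)\rangle\ge1-\tfrac54s-\big(\bar{\mathbb E}[\rho^{\sigma-\nu}\xi_\sigma]\big)^s.\tag{6}$$
In particular, if $m\ge2$, $x\ge5/2$ and $\bar{\mathbb E}[\rho^{\sigma-\nu}\xi_\sigma]\le e^{-x}$, then
$$\bar{\mathbb E}\Big\langle1_{\{t<\sigma\}}\,r_{a_t}\Big(\frac1{2mx}\Big)\Big\rangle\ge\frac3{32m}.\tag{7}$$

Inequality (5) forces $\xi_t$ to be small on average when an expensive level is reached. Inequality (7) then imposes a linear covering constraint on the expected times spent at the levels used earlier. One level $a$ serves for all these constraints at once.

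## V. A Low-Complexity Algorithm with a Universal Guarantee

### A. A Backward Recursion

The following recursion builds a dual solution to the covering constraints. Take orders $s_1,\dots,s_k\in(0,1)$ and prices $w_{b,j}\in[0,\infty]$. The prices must be non-increasing in $j$, with $w_{b,1}<\infty$ for some $b$. For $j=k,\dots,1$, set
$$v_j=\min_b\frac{w_{b,j}-\sum_{i>j}v_i\,r_b(s_i)}{r_b(s_j)},\tag{8}$$
and let $\ell_j$ be the smallest minimizer. Write $W_{b,j}=\sum_{i\ge j}v_i\,r_b(s_i)$.

**Lemma 3.** For all $b$ and $j$ we have $v_j\ge0$ and $W_{b,j}\le w_{b,j}$, with equality for $b=\ell_j$.

Together with Lemma 2, the inequalities bound $\sum_jv_j$ in terms of the optimal regret. Together with Lemma 1(c), the equalities bound the cost of using the levels $\ell_j$ in terms of $\sum_jv_j$.

### B. The Threshold Policy

Let $G_a=\sum_{b\ge a}\rho^{b-a}\Delta_b$ for the incremental class, and $G_a=\Delta_a$ for the other two. In each class $G_a$ is non-increasing in $a$, and every policy satisfies $\langle\Delta_{a_t}\rangle\ge G_{a_\nu}$. Hence
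$$0<R_0:=\min_a(F_a+G_a)\le\mathrm{OPT}\le\frac{\Delta_0}{1-\rho},\tag{9}$$
where the last bound comes from always idling.

**Algorithm 1** (incremental or irreversible class, real parameter $m\ge2$).

1. Set $R=R_0$.
2. For each level $a$ with $F_a\le2R$ and $G_a\le R$, run the following trial.
   - Set $K=1/\omega_a$ and, with $\ln0=-\infty$,
   $$u_b=\ln\frac{F_b}{2RqK},\qquad x_0=\ln\frac{\max\{F_1,13mR\}}{2RqK},\qquad x_j=m^jx_0 .$$
   - Let $k$ be the least positive integer with $x_k\ge u_A$.
   - Set $s_j=1/(2x_j)$. Set $w_{b,j}=\Delta_b$ if $b\ge a$ and $u_b<x_{j-1}$, and $w_{b,j}=\infty$ otherwise. Run (8).
   - If $\sum_jv_j\le11mR$, stop and output $\ell_j$ and $B_j=Ke^{1.2x_j}$ for $1\le j\le k$.
3. Replace $R$ by $5R/4$ and return to step 2.

The output gives each level $b<A$ an exit threshold $\Theta_b=\max\{B_j:1\le j\le k,\ \ell_j=b\}$. We set $\Theta_b=0$ if there is no such $j$, so that unused levels are passed through.

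- The incremental policy raises the level by one if $a_{t-1}<A$ and $S_t\ge\Theta_{a_{t-1}}$. Otherwise it keeps the level.
- The irreversible policy repeats this step within the slot until the level stops rising.

**Theorem 1.** Under Assumption 1, in either class, Algorithm 1 stops with $R\le\frac54\mathrm{OPT}$, with $\ell_1\le\dots\le\ell_k$, and with
$$k\le\bar k:=\max\{1,\lceil\log_m(1+\log_m\kappa)\rceil\}.$$
Its threshold policy $\bar\mu$ satisfies
$$\mathrm{Reg}(\bar\mu)\le50\,m\,\mathrm{OPT}.$$
In the irreversible class, $\bar\mu$ makes at most $k$ escalations and $\mathrm{OPT}\le39mR$. The algorithm uses $O\big(\bar kA^2Z\ln\frac{2\Delta_0}{(1-\rho)R_0}\big)$ operations, counting each exponential or logarithm as one.

Taking $m=2$ gives the factor 100. In the irreversible class, the final budget also determines the optimal regret up to a universal constant, since $\frac45R\le\mathrm{OPT}\le78R$.

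### C. Reversible Interventions

**Algorithm 2** is Algorithm 1 with the following trial.

- Set $K=1/\omega_a$, $x_j=\frac52\cdot2^j$ and $B_j=Ke^{x_j}$ for $j\ge0$.
- Let $k$ be the least positive integer with $B_k\ge F_A/(qR)$.
- Run (8) with $s_j=1/(2x_j)$ and $w_{b,j}=\Delta_b+F_b/B_{j-1}$. Stop if $\sum_jv_j\le54R$.

Its policy uses level $a$ when $S_t<B_0$, level $\ell_j$ when $B_{j-1}\le S_t<B_j$, and level $A$ when $S_t\ge B_k$.

**Theorem 2.** Under Assumption 1:

(a) The policy of Algorithm 2 has regret at most $240\,\mathrm{OPT}_{\rm rev}$.

(b) Under MLR ordering, replacing each $\ell_j$ by $\min_{j\le i\le k}\ell_i$ gives regret at most $350\,\mathrm{OPT}_{\rm rev}$. The resulting level is a non-decreasing function of the belief, except for a possible downward step at $S_t=B_0$.

## VI. Comparison with Benchmarks

We now compare with three simpler families of policies. In each construction $c_i^A$ is bounded, so the separations also hold for the regret of [1].

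### A. The Local Approximation Policy

**Theorem 3.** Fix distributions and costs such that $0=c_i^0<c_i^1\le\dots\le c_i^A$ and $c_i^a+h_a$ is strictly decreasing in $a$. Let $\rho=1-\lambda$ and $\lambda\to0$. Then $\mathrm{OPT}_{\rm inc}=O(\ln(1/\lambda))$. The low-complexity policy of [1, Algorithm 2], with or without the incremental constraint, has regret $\Omega(1/\lambda)$.

The local thresholds stay bounded away from $1$, although the cost of a false alarm grows with the horizon.

### B. Detect-then-Intervene Policies

**Theorem 4.** For all integers $m\ge4$ and $A\ge2$, there is an MLR-ordered instance with $Z=2$, $\kappa\le m^{4m^{A-1}}$ and $\mathrm{OPT}_{\rm irr}\le2A$ with the following property. For every $k$, each irreversible policy with at most $k$ escalations has regret at least $(A-k)m/8$. The distributions can be taken arbitrarily close to each other.

Consider the ratio of the best regret of an irreversible policy with at most $k$ escalations to $\mathrm{OPT}_{\rm irr}$. Let $\Gamma_k(\kappa)$ be its supremum over instances that satisfy Assumption 1 and $c_i^A/c_i^1\le\kappa$.

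**Corollary 1.** For each fixed $k\ge1$, as $\kappa\to\infty$,
$$\Gamma_k(\kappa)=\Theta\Big(\big(\ln\kappa/\ln\ln\kappa\big)^{1/k}\Big).$$
For each fixed $C\ge100$, the least $k\ge1$ with $\Gamma_k(\kappa)\le C$ is $\Theta(\ln\ln\kappa)$.

The case $k=1$ covers policies that hold a baseline, wait for one alarm and then intervene. The worst-case order is attained with nearly identical distributions. This is consistent with the simulations in [1], where the gain over QCD grew as the distributions approached each other.

### C. Monotone Reversible Policies

**Theorem 5.** For every $R>0$ there is an MLR-ordered instance with $A=2$ and $Z=3$ such that $\mathrm{OPT}_{\rm rev}\le46$, while every irreversible policy has regret greater than $R$. The same lower bound holds for every policy $a_t=f(\pi_t)$ with $f$ non-decreasing.

The good policy in this instance starts with a mild intervention, lifts it when suspicion grows, and intervenes fully after confirmation. It resembles the rule of [5], which pays for observations only when the belief is high enough.

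## VII. Conclusion

Under the cost ordering of Assumption 1, threshold policies solve incremental and irreversible quickest intervention within a universal factor, however the interventions alter the observations. When levels can be skipped, a doubly logarithmic number of escalations suffices, and this is necessary in the worst case. When levels can be lowered, a constant factor remains attainable, but it may require relaxing the intervention as suspicion grows. We have not optimized the constants, and we do not claim that threshold policies are exactly optimal.

## Appendix

### Proof of Lemma 1

(a) For any stopping time $\sigma$, the definition of $\nu$ and (3) with $g_t=1_{\{\sigma=t\}}$ give
$$\mathbb P(\sigma\le\nu)=\mathbb E_\infty\gamma^\sigma,\qquad q\,\mathbb E_\infty[\gamma^\sigma S_\sigma]=\mathbb E[\rho^{\sigma-\nu}1_{\{\sigma\ge\nu\}}]\le1.\tag{10}$$
Take $\sigma$ to be the first time that $S_t\ge B$.

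(b) Let $\psi(S)=2(K+1)-S$ for $S\le K+1$, and $\psi(S)=(K+1)^2/S$ otherwise. This is a positive, concave and increasing function of $1/S$. With $y=1/L_{t+1}$, the quantity $1/S_{t+1}=y/(y+S_t)$ is concave and increasing in $y$. For $t\ge n$ we have $\mathbb E_n[y\mid\mathcal F_t]=1-\lambda\le1$. Jensen's inequality gives
$$\mathbb E_n[\psi(S_{t+1})\mid\mathcal F_t]\le\psi(S_t+1)\le\psi(S_t)-1_{\{S_t<K\}}.$$
Sum over $t\ge n$, use $\psi(S_n)\le\psi(1)=2K+1$, and average over $n$.

(c) Let $X_t=(K/S_t)^s$. Since $S_{t+1}\ge L_{t+1}S_t$, equation (4) gives, for $t\ge n$,
$$X_t\,r_{a_t}(s)\le X_t-\rho\,\mathbb E_n[X_{t+1}\mid\mathcal F_t].$$
Multiply by $\rho^{t-n}$ and sum from the first time $\eta\ge n$ with $S_\eta\ge K$. The expected sum is at most $\mathbb E_n[\rho^{\eta-n}X_\eta]\le1$. Average over $n$. ∎

### Proof of Lemma 2

By (2),
$$\mathbb E\big[\omega_{a_\nu}\langle1_{\{t>\nu\}}\xi_tg_t\rangle\big]=\sum_tq\gamma^t\,\mathbb E_\infty\Big[g_t\sum_{n<t}\omega_{a_n}\exp\Big(-\sum_{u=n}^{t-1}\omega_{a_u}\Big)\Big].$$
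Since $\omega e^{-\omega}\le1-e^{-\omega}$, the inner sum is bounded by a telescoping sum that is at most $1$. The whole expression is therefore at most $\mathbb Eg_\nu\le\mathbb EF_{a_\nu}$. By (1), the left side of (5), averaged over the law of $a_\nu$, is at most $2R$. So (5) holds for some level $a$ of positive probability.

For (6), define
$$\phi(y)=\max_{0\le\eta\le1}\big[(\eta y)^s-s\eta y\big].$$
The maximum is attained where $\eta y=\min\{y,1\}$. Thus $\phi(1)=1-s$ and $0\le\phi(y)\le\min\{1,y^s\}$.

Fix $t\ge\nu$, and write $y=\min\{\xi_t,1\}$, $r=r_{a_t}(s)$ and $\omega=\omega_{a_t}$. Bound $\phi(\xi_{t+1})$ from below using the $\eta$ that is optimal for $\xi_t$. By (4) at orders $s$ and $1$,
$$\begin{aligned}\rho\,\mathbb E[\phi(\xi_{t+1})\mid\nu,\mathcal F_t]&\ge y^se^{-s\omega}(1-r)-sy\gamma e^{-\omega}\\&\ge\phi(\xi_t)-r-s\omega\\&\ge\phi(\xi_t)-2r-\frac{s\Delta_{a_t}}{4R}.\end{aligned}$$
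The second line uses $y\le1$, and the third uses $qs\le r$.

The event $\{a_\nu=a\}$ is determined by $(\nu,\mathcal F_t)$ when $t\ge\nu$. We may therefore multiply by $\rho^{t-\nu}$ and sum over $\nu\le t<\sigma$ under $\bar{\mathbb E}$. Since $\phi$ is bounded, $\xi_\nu=1$ and $\bar{\mathbb E}\langle\Delta_{a_t}\rangle\le R$, this gives
$$\bar{\mathbb E}[\rho^{\sigma-\nu}\phi(\xi_\sigma)]\ge1-s-2\bar{\mathbb E}\langle1_{\{t<\sigma\}}r_{a_t}(s)\rangle-\frac s4 .$$
The left side is at most $\bar{\mathbb E}[(\rho^{\sigma-\nu}\xi_\sigma)^s]$, and Jensen's inequality yields (6).

For (7), let $\epsilon=1/(2m)\le1/4$ and $s=\epsilon/x$. Then $\frac54s\le\frac12\epsilon$ and $1-e^{-\epsilon}\ge\frac78\epsilon$. So the right side of (6) is at least $\frac38\epsilon=\frac3{16m}$. ∎

### Proof of Lemma 3

The inequality $W_{b,j}\le w_{b,j}$ and its equality case restate (8). Clearly $v_k\ge0$. For $j<k$, we have $w_{b,j}\ge w_{b,j+1}\ge W_{b,j+1}$, so every numerator in (8) is non-negative. ∎

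### Proof of Theorem 1

**Step 1: properties of a trial.** Since $qK\le1$, we have $x_0\ge\ln(6.5m)>5/2$. Since $F_a\le2R$, we have $u_a<x_0$. So $w_{a,1}<\infty$, and Lemma 3 applies. Also
$$u_A=u_1+\ln\kappa\le x_0+\ln\kappa\le x_0(1+\log_m\kappa),$$
which gives $k\le\bar k$.

Let $j<k$. If $w_{\ell_{j+1},j}<\infty$, then level $\ell_{j+1}$ has numerator zero in (8) at stage $j$. It is a minimizer, so $\ell_j\le\ell_{j+1}$. Otherwise $u_{\ell_{j+1}}\ge x_{j-1}>u_{\ell_j}$, and again $\ell_j\le\ell_{j+1}$.

**Step 2: some trial succeeds whenever $R>\mathrm{OPT}$.** Take a policy in the class with regret at most $R$, and put $g_t=(F_{a_t}-F_{a_{t-1}})/q\ge0$. Summation by parts gives $\mathbb Eg_\nu=\mathbb EF_{a_\nu}$. Let $a$ be the level from Lemma 2. By (5), $F_a\le2R$ and $G_a\le\bar{\mathbb E}\langle\Delta_{a_t}\rangle\le R$. So $a$ is eligible for a trial, and we use the quantities of that trial.

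For $y>F_a$, let $\sigma(y)$ be the first $t\ge\nu$ with $F_{a_t}\ge y$. On $\{a_\nu=a\}$ and for $t>\nu$, we have $\sigma(y)=t$ exactly when $F_{a_{t-1}}<y\le F_{a_t}$. By (5),
$$\int_{F_a}^\infty\bar{\mathbb E}\big[\rho^{\sigma(y)-\nu}\xi_{\sigma(y)}\big]\,dy=q\,\bar{\mathbb E}\langle1_{\{t>\nu\}}\xi_tg_t\rangle\le\frac{q(2R-F_a)}{\omega_a}.\tag{11}$$
For $1\le j\le k$, put $y_j=2RqKe^{x_{j-1}}\ge13mR$ and $\sigma_j=\sigma(y_j)$. By (11), there is a $y\in(F_a,y_j]$ at which the integrand is at most
$$qK\frac{2R-F_a}{y_j-F_a}\le\frac{2RqK}{y_j}=e^{-x_{j-1}}.$$
Since $\sigma(y)\le\sigma_j$, inequality (7) gives
$$\bar{\mathbb E}\langle1_{\{t<\sigma_j\}}r_{a_t}(s_j)\rangle\ge\frac3{32m}.\tag{12}$$

Multiply (12) by $v_j$ and sum over $j$. The times $\sigma_j$ are non-decreasing. If $j$ is the least index with $t<\sigma_j$, then slot $t\ge\nu$ contributes $W_{a_t,j}$. In that slot $a_t\ge a$ and $u_{a_t}<x_{j-1}$, so $W_{a_t,j}\le w_{a_t,j}=\Delta_{a_t}$. Therefore
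$$\frac3{32m}\sum_jv_j\le\bar{\mathbb E}\langle\Delta_{a_t}\rangle\le R,$$
and the trial succeeds.

Together with (9), this shows that the final budget satisfies $R\le\frac54\mathrm{OPT}$, and it bounds the number of budgets tried. Each budget has at most $A+1$ trials, and each trial takes $O(\bar kAZ)$ operations. This gives the operation count.

**Step 3: the false alarm cost of $\bar\mu$.** Consider the successful trial, and put $\ell_{k+1}=A$. If $\max_{u\le t}S_u<B_j$, then $a_t\le\ell_j$.

The inequality $u_{\ell_1}<x_0$ means that $F_{\ell_1}<13mR$ or $F_{\ell_1}<F_1$, and in the second case $F_{\ell_1}=0$. For $1\le j\le k$ we have $u_{\ell_{j+1}}\le x_j$ and $0.2x_j\ge2^{j-1}\ge j$. By Lemma 1(a),
$$\mathbb EF_{a_\nu}\le F_{\ell_1}+\sum_{j=1}^k\frac{F_{\ell_{j+1}}}{qB_j}\le13mR+2R\sum_{j\ge1}e^{-j}\le13mR+1.2R.$$

**Step 4: the delay cost of $\bar\mu$.** Call slot $t$ *regular* if $a_t=\ell_j$ and $S_t<B_j$ for some $j\le k$.

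A regular slot costs at most $\Delta_a$, because $\ell_j\ge a$. We have $\Delta_aK\le4R$ and $\Delta_a\le G_a\le R$. By Lemma 1(b), regular slots with $S_t<K$ contribute at most $\Delta_a(2K+1)\le9R$.

In a regular slot with $S_t\ge K$, we have $(K/S_t)^{s_i}\ge e^{-0.6}$ for all $i\ge j$. By Lemma 3,
$$\Delta_{a_t}=W_{a_t,j}\le e^{0.6}\sum_{i=1}^kv_i\,(K/S_t)^{s_i}r_{a_t}(s_i).$$
By Lemma 1(c), these slots contribute at most $e^{0.6}\cdot11mR\le20.1mR$.

For the irreversible policy, every slot with $a_t<A$ is regular. So it uses only the levels $\ell_1,\dots,\ell_{k+1}$ and makes at most $k$ escalations. Its regret is at most $33.1mR+10.2R\le39mR$. This proves all the claims for that class.

**Step 5: the incremental constraint.** Here a slot with $a_t<A$ is regular unless $a_t=a_{t-1}+1$. Number the slots with such an increase at or after $\nu$ by $i=0,1,\dots$. The $i$-th occurs at a time at least $\nu+i$ and has level at least $a_\nu+i$. Together they cost at most $G_{a_\nu}$.

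Levels below $a$ have exit threshold zero, so $a_\nu\ge\min\{\nu+1,a\}$. Hence $G_{a_\nu}\le G_a+G_{\min\{\nu+1,A\}}$. Every incremental policy has level at most $\min\{\nu+1,A\}$ at time $\nu$, so $\mathbb EG_{\min\{\nu+1,A\}}\le\mathrm{OPT}$. The additional cost is thus at most $R+\mathrm{OPT}$, and
$$\mathrm{Reg}(\bar\mu)\le33.1mR+11.2R+\mathrm{OPT}\le39mR+\mathrm{OPT}\le50m\,\mathrm{OPT}.\qquad∎$$

### Proof of Theorem 2

Let $R>\mathrm{OPT}_{\rm rev}$, and apply Lemma 2 with $g_t=F_{a_t}$ to a policy with regret at most $R$. The resulting level satisfies $F_a\le2R$ and $\Delta_a\le R$. So it is eligible for a trial, and $\omega_a\le5/4$.

Let $\sigma_j$ be the first $t\ge\nu$ with $\xi_t\le e^{-x_{j-1}}$. By (7), inequality (12) holds with $m=2$. For $\nu\le t<\sigma_j$ we have $1/B_{j-1}\le\omega_a\xi_t$, so $w_{a_t,j}\le\Delta_{a_t}+\omega_a\xi_tF_{a_t}$. Summing as in Step 2 above,
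$$\frac3{64}\sum_jv_j\le\bar{\mathbb E}\langle\Delta_{a_t}\rangle+\omega_aF_a+\omega_a\bar{\mathbb E}\langle1_{\{t>\nu\}}\xi_tF_{a_t}\rangle\le\frac52R,$$
where the last step uses (5). So the trial succeeds, and the final budget is at most $\frac54\mathrm{OPT}_{\rm rev}$.

(a) Split both terms of (1) according to the value of $S$.

- The region $S<B_0$ contributes at most $F_a+\Delta_a(2B_0+1)\le(3+8e^{5/2})R\le100.5R$, by Lemma 1(b).
- The region $S\ge B_k$ contributes at most $F_A/(qB_k)\le R$, by Lemma 1(a).
- By (3), the remaining region contributes $\mathbb E\langle1_{\{B_0\le S_t<B_k\}}(\Delta_{a_t}+F_{a_t}/S_t)\rangle$.

For $B_{j-1}\le S_t<B_j$,
$$\Delta_{a_t}+\frac{F_{a_t}}{S_t}\le w_{a_t,j}=W_{a_t,j}\le e^{1/2}\sum_iv_i(K/S_t)^{s_i}r_{a_t}(s_i).$$
By Lemma 1(c), the third contribution is at most $54e^{1/2}R\le89.1R$. The total is at most $192R\le240\,\mathrm{OPT}_{\rm rev}$.

(b) We first show that $r_b(s)\ge r_{b+1}(s)$. By concavity of $y\mapsto y^{1-s}$,
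$$\sum_z\alpha^s\beta_b^{1-s}\le\sum_z\alpha^s\beta_{b+1}^{1-s}+(1-s)\sum_z\Big(\frac\alpha{\beta_{b+1}}\Big)^s(\beta_b-\beta_{b+1}).$$
Under MLR ordering, $\alpha/\beta_{b+1}$ is non-increasing in $z$, and $\beta_b$ stochastically dominates $\beta_{b+1}$. So the last sum is non-positive.

Now let $b=\min_{j\le i\le k}\ell_i$, attained at an index $i\ge j$. Then $\Delta_b\le w_{b,i}=W_{b,i}\le W_{b,j}$. Since $b\le\ell_j$, we also have $F_b/B_{j-1}\le w_{\ell_j,j}=W_{\ell_j,j}\le W_{b,j}$. Hence $w_{b,j}\le2W_{b,j}$, and the bound on the third contribution doubles. The total is at most $280R\le350\,\mathrm{OPT}_{\rm rev}$. ∎

### Proof of Theorem 3

Here $\lambda\le q\le2\lambda$, and Assumption 1 holds for small $\lambda$. Since $h_0>c_i^A>0$, we have $\beta_0\ne\alpha$. So $r_0(1/2)$ is bounded away from zero.

Consider the policy that idles until $S_t\ge\lambda^{-2}$ and then climbs one level per slot. Its false alarm cost is at most $F_A\lambda^2/q=O(1)$, and the climb costs $O(1)$. Apply Lemma 1(c) with $K=1$ and $s=1/(2\ln(1/\lambda))$. The idle slots cost at most
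$$\frac{e\Delta_0}{r_0(s)}\le\frac{e\Delta_0}{2s\,r_0(1/2)}=O(\ln(1/\lambda)).$$

The largest threshold in [1, Algorithm 2] tends to $(c_i^A-c_i^{A-1})/h_{A-1}<1$. So for some $B=O(1/\lambda)$ with $B\ge1$, that policy raises the level whenever $S_t\ge B$ and $a_{t-1}<A$. It never leaves level $A$, because the belief increases there. Let $\sigma$ be the first time it uses level $A$.

There is a constant $M>1$ with $S_{t+1}\le MS_t$. If $S_t>M^AB$, then $S$ exceeded $B$ in each of the previous $A$ slots, so $\sigma<t$. Hence $qS_\sigma\le C$ for a constant $C$. Put $p=\mathbb P(\sigma\le\nu)$. By (10),
$$(1-\rho)\,\mathbb E\langle1_{\{t<\sigma\}}\rangle=\mathbb E\big[(1-\rho^{\sigma-\nu})1_{\{\sigma\ge\nu\}}\big]\ge1-p-Cp.$$
The regret is therefore at least $F_Ap+\Delta_{A-1}\max\{0,1-(1+C)p\}/\lambda$. This is $\Omega(1/\lambda)$ uniformly in $p$. ∎

### Proof of Theorem 4

For a large integer $N$, define $\lambda$ by $(1-\lambda)^N=1/m$. Then $N\lambda\ge1-1/m\ge3/4$. Put $t_b=4Nm^{b-1}$ for $1\le b\le A+1$, and set
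$$F_b=(1-\lambda)^{-t_b}=m^{4m^{b-1}}\quad(1\le b\le A),\qquad\Delta_b=1/t_{b+1}\quad(0\le b<A),$$
with $F_0=\Delta_A=0$. To realize these values, take $c_i^b=\lambda F_b/(1-\lambda)$ and $h_b=(\Delta_b+c_i^A-c_i^b)/\rho$. For large $M$, take
$$(c_p^1,c_p^2)=(0,M),\qquad\alpha=(\tfrac12,\tfrac12),\qquad\beta_b=(\tfrac12-h_b/M,\ \tfrac12+h_b/M).$$
Since $h_b$ decreases to $h_A=0$, the instance is MLR-ordered. It satisfies Assumption 1 and the stated bound on $\kappa$. For large $N$ we also have $c_i^A\le1$.

The schedule that enters level $b$ at time $t_b$ has false alarm cost at most $\sum_{b\ge1}F_b\gamma^{t_b}\le A$. Its delay cost is at most $\sum_{b<A}\Delta_bt_{b+1}=A$. So $\mathrm{OPT}_{\rm irr}\le2A$.

By (1) and (3), every policy satisfies
$$\mathrm{Reg}(\mu)=\mathbb E_\infty\sum_tq\gamma^t\big(F_{a_t}+\Delta_{a_t}S_t\big).\tag{13}$$
Fix $t$ and let $\rho\to1$ and $M\to\infty$. Then $q\gamma^t\to\lambda(1-\lambda)^t$ and $q\gamma^tS_t\to1-(1-\lambda)^{t+1}$, uniformly over histories. Choose $\rho$ and $M$ so that, for $N\le t\le t_{A+1}$ and all histories,
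$$q\gamma^t\ge\tfrac12\lambda(1-\lambda)^t,\qquad q\gamma^tS_t\ge\tfrac12 .$$

The windows $I_b=[t_{b+1}/4,\ t_{b+1}/2)$, for $0\le b\le A$, are disjoint. Let $t\in I_b$.

- If $a_t<b$, the $t$-th term of (13) is at least $\Delta_{b-1}/2=m/(2t_{b+1})$.
- If $a_t>b$, it is at least $\frac\lambda2F_{b+1}^{1/2}\ge\frac\lambda2m^2\ge m/(2t_{b+1})$.

So a path that never uses level $b$ pays at least $m/8$ in $I_b$. A path with at most $k$ escalations misses at least $A-k$ levels. ∎

### Proof of Corollary 1

For a constant $c>0$, let $m=\lceil(ck\ln\kappa/\ln\ln\kappa)^{1/k}\rceil$. Then $m^k\ln m\sim c\ln\kappa$. Let $\kappa$ be large.

With $c=2$ we have $m^k\ge1+\log_m\kappa$, so Theorem 1 gives $\Gamma_k(\kappa)\le50m$. With $c=1/5$ we have $m^{4m^k}\le\kappa$, so Theorem 4 with $A=k+1$ gives $\Gamma_k(\kappa)\ge m/(16(k+1))$.

For the second claim, Theorem 1 with $m=2$ gives the upper bound. For the lower bound, use Theorem 4 with $A=2k$ and $m=\lfloor32C\rfloor+1$. The ratio in that instance is at least $m/32>C$. So $\Gamma_k(\kappa)\le C$ forces $m^{4m^{2k-1}}>\kappa$, and hence $k=\Omega(\ln\ln\kappa)$. ∎

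### Proof of Theorem 5

**The instance.** We choose $d\ge2$ large, and then $\lambda$ small. Let $\rho=1-\lambda^2$, so that $\lambda\le q\le2\lambda$. Set $F_1=1$, $F_2=e^d$, $\Delta_0=1/d$ and $\Delta_1=\lambda$, and take
$$\alpha=\Big(\tfrac{1-\lambda}2,\tfrac{1-\lambda}2,\lambda\Big),\quad\beta_1=\Big(\tfrac{(1-\lambda)^2}2,\tfrac{(1-\lambda)^2}2,2\lambda-\lambda^2\Big),\quad\beta_0=\Big(\tfrac{1-4\lambda}4,\tfrac{3(1-4\lambda)}4,4\lambda\Big).$$
We have $\beta_1/\alpha=(1-\lambda,1-\lambda,2-\lambda)$ and $\beta_0/\beta_1\to(\frac12,\frac32,2)$. So MLR ordering holds for small $\lambda$.

With propagation costs $(0,x,y)$,
$$h_1=\lambda(1-\lambda)(y-x/2),\qquad h_0=(\tfrac14-\tfrac52\lambda)x+3\lambda y.$$
The equations $\rho h_b=\Delta_b+c_i^2-c_i^b$, for $b=0,1$, have a solution $(x,y)$ that tends to $(4/d,\ e^d+2/d)$ as $\lambda\to0$. So the chosen values are realized by increasing propagation costs.

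At levels $1$ and $2$ we have $L_{t+1}\ge1$, so the belief increases. Every policy $a_t=f(\pi_t)$ with $f$ non-decreasing is therefore irreversible.

**A good reversible policy.** Use level $1$ when $S_t<1/q$, level $0$ when $1/q\le S_t<e^d/q$, and level $2$ otherwise. By Lemma 1(a), the false alarm cost is at most $2$. By Lemma 1(b), the delay cost at level $1$ is at most $\lambda(2/q+1)\le3$.

As $\lambda\to0$, we have $r_0(1/2)\to1-\sqrt{1/8}-\sqrt{3/8}>1/30$. By Lemma 1(c) with $K=1/q$ and $s=1/d$, the delay cost at level $0$ is at most
$$\frac{e}{d\,r_0(1/d)}\le\frac e{2r_0(1/2)}\le15e<41.$$
Hence $\mathrm{OPT}_{\rm rev}\le46$.

**Irreversible policies.** Suppose that an irreversible policy has regret at most $R$. Apply Lemma 2 as in Step 2 of the proof of Theorem 1. If $e^d>2R$, the resulting level $a$ is $0$ or $1$. Let $\sigma$ be the first time after $\nu$ at which the level exceeds $a$. By (11),
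$$\bar{\mathbb E}[\rho^{\sigma-\nu}\xi_\sigma]\le\epsilon_a:=\frac{2Rq}{\omega_a(F_{a+1}-F_a)}.$$
By (5), $\bar{\mathbb E}\langle1_{\{t<\sigma\}}\rangle\le R/\Delta_a$. So (6) gives, for all $s\in(0,1)$,
$$\frac{2R\,r_a(s)}{\Delta_a}\ge1-\tfrac54s-\epsilon_a^s.\tag{14}$$
The tangent to the concave function $r_a$ at zero gives
$$r_a(s)\le\lambda^2+s\sum_z\beta_a(z)\ln\frac{\beta_a(z)}{(1-\lambda)\alpha(z)}.$$
For small $\lambda$, this yields $r_1(s)\le\lambda^2+2\lambda s$ and $r_0(s)\le\lambda^2+s$.

If $a=1$, take $s=1/d$ and $\lambda\le1/d$. The left side of (14) is at most $6R/d$. Since $\epsilon_1\le2R/(e^d-1)$, the right side exceeds $1/2$ for large $d$. Fix $d$ large enough that this is a contradiction.

If $a=0$, take $s=\min\{1/5,\ 1/(8Rd)\}$. The left side of (14) is at most $\frac14+2Rd\lambda^2$. Since $\epsilon_0\le16R^2d\lambda$, the right side is at least $\frac34-(16R^2d\lambda)^s$. This is a contradiction for small $\lambda$. ∎
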